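# Optimal Rates for Strongly Quasiconvex Pseudomonotone Equilibrium Problems on a Ball without Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an equilibrium problem on a ball of radius $R$ can be solved when the bifunction $f$ is only known to be continuous, pseudomonotone, bounded above by $\Delta$, and strongly quasiconvex with modulus $\gamma$ in its second argument. In dimension $2\le n\le\infty$ and for $\Delta\ge\gamma R^2$, the optimal worst-case squared distance to the solution after $k$ oracle calls is of order
$$\min\Big\{R^2,\ \frac{\Delta}{\gamma(\log k+k/n)}\Big\}.$$
One normalized star subgradient per call suffices. The lower bound holds for randomized methods and monotone bifunctions, even if a call reveals the whole function $f(x,\cdot)$ and, when $n\ge3$, even if it does so for all $x$ in a segment. Thus exact proximal steps and, for $n\ge3$, exact line searches do not improve the order. For these stronger oracles and $n\ge k$, the optimal squared error is asymptotic to $(4\Delta/\gamma-2R^2)/\log k$. We also characterize the rates that can be guaranteed with problem-dependent constants. In these oracle models no method converges linearly on every such problem, and in Hilbert space no method has a polynomial rate on every such problem.

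**Keywords:** Equilibrium problems; Strong quasiconvexity; Extragradient methods; Oracle complexity; Fractional programming

## 1 Introduction

Given a closed convex set $K$ and a bifunction $f:K\times K\to\mathbb R$ vanishing on the diagonal, the equilibrium problem [2, 5] is to

$$\text{find } x^*\in K:\quad f(x^*,y)\ge0,\ \ \forall\,y\in K. \tag{EP}$$

Much recent work concerns the nonconvex case in which $f$ is pseudomonotone and each *section* $f(x,\cdot)$ is strongly quasiconvex in the sense of Polyak [19]. The solution is then unique, and the class includes problems from fractional programming (see [6]).

The proximal methods of [10, 11] require a Lipschitz-type condition whose constant is small relative to the modulus $\gamma$. Under such conditions, Després and Pischke [4] obtained dimension-free rates of order $k^{-1/2}$ for the distance to the solution. Yen and Muu [20, 21] proposed methods based on star subgradients for quasiconvex problems. Rates for quasiconvex minimization under Hölder conditions are given in [9], and a polynomial-time method for Lipschitz variational inequalities with a Minty solution is given in [1].

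Lara, Marcavillaca and Yen [14] removed the Lipschitz-type condition by combining a proximal step, a line search and a step along a strong subgradient. Their analysis assumes that the strong subgradients are uniformly bounded, and their estimate of linear type [14, Corollary 3.1] has an additive term that does not tend to zero. Two questions remain. Which rate follows from the structural assumptions alone? Do proximal steps and line searches improve it?

We answer both when $K$ is a ball of radius $R$ in dimension $2\le n\le\infty$ and $f\le\Delta$ is continuous. Set $\varphi_n(k):=\log k+k/n$. An oracle call returns either one star subgradient, one entire section or, if $n\ge3$, all sections along a segment. Two calls of the last kind cover an iteration of the method in [14], however long its line search is. We prove the following.

- For $\Delta\ge\gamma R^2$ and all three oracles, the optimal worst-case squared error is of order $\min\{R^2,\Delta/(\gamma\varphi_n(k))\}$. For the two stronger oracles in high dimension, we also find the exact asymptotic constant (Theorem 4.1).
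- For $\Delta>\gamma R^2/2$, some method has error $O(\varepsilon_k)$ on every fixed problem if and only if $\liminf_k\varphi_n(k)\varepsilon_k^2>0$ (Theorem 4.2 and Corollary 4.1). The optimal rate is therefore $k^{-1/2}$ in $\mathbb R^n$ and $(\log k)^{-1/2}$ in Hilbert space.

The lower bounds for the stronger oracles are specific to equilibrium problems. If $f(x,y)=h(y)-h(x)$, a single section already determines the solution.

The upper bounds come from a logarithmic inequality for strongly quasiconvex functions that needs no continuity. A related exponential effect appears in the work of Grelier and Raja [7] on uniformly quasiconvex functions. The algorithms themselves are classical: the normalized subgradient method [13, 17, 20], analyzed through inscribed balls as in [17], and the center of gravity method [15, 18]. For the lower bounds, we hide a nested family of thin convex sets in a monotone bifunction built from logarithms of fractional functions. Nested subdivisions and random hidden signs are standard in convex oracle complexity [3, 16].

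## 2 Preliminaries and Basic Definitions

Throughout, $H$ is $\mathbb R^n$ with $n\ge2$, or $\ell^2$. In the latter case we write $n=\infty$ and $k/n=0$. The closed ball with center $c$ and radius $R$ is $B(c,R)$, and $P_K$ is the projection onto $K$.

A function $h:K\to\mathbb R$ on a convex set is *strongly quasiconvex* with modulus $\gamma>0$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,
$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2. \tag{2.1}$$
A bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Lemma 2.1.** *Let $h$ be strongly quasiconvex with modulus $\gamma$ on $B(c,R)$, with $h\le b$ on the boundary. Then $h(w)\le b-\frac\gamma2(R^2-\|w-c\|^2)$ for all $w\in B(c,R)$.*

*Proof.* Apply (2.1) to the endpoints of a diameter through $w$. □

**Lemma 2.2.** ([10, Proposition 3.1], [4, Lemma 3.2 and Theorem 3.9]) *Let $K\subseteq H$ be nonempty, closed and convex. Let $f$ be continuous and pseudomonotone, with $f(x,x)=0$ and with all sections strongly quasiconvex with modulus $\gamma>0$. Then* (EP) *has exactly one solution.*

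**Lemma 2.3.** ([8]) *A closed half-space whose boundary passes through the centroid of a convex body in $\mathbb R^n$ contains at most a fraction $1-1/e$ of its volume.*

## 3 Methods for Strongly Quasiconvex Equilibrium Problems

Let $K\subseteq H$ be closed and convex, with nonempty interior and diameter $D<\infty$. We assume:

- (A0) $f(x,x)=0$ for all $x\in K$.
- (A1) $f$ is continuous on $K\times K$.
- (A2) $f$ is pseudomonotone on $K$.
- (A3) Every section $f(x,\cdot)$ is strongly quasiconvex on $K$ with modulus $\gamma>0$.
- (A4) $f\le\Delta$ on $K\times K$, where $\Delta>0$.

Assumptions (A0)–(A3) are the structural assumptions of [14], with continuity required only on $K\times K$. In finite dimension, (A4) holds automatically for some $\Delta$. We call this class $\mathcal P(\Delta)$ and denote the solution by $x^*$.

For $x\in K$, define
$$S(x):=\{y\in K: f(x,y)\le0\},\qquad N(x):=\{\xi:\ \|\xi\|=1,\ \langle\xi,y-x\rangle\le0\ \ \forall y\in S(x)\}.$$
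By (A2), $x^*\in S(x)$. The set $N(x)$ is nonempty. This is clear if $S(x)=\{x\}$. Otherwise (A1) and (A3) show that the convex set $S(x)$ has nonempty interior and that $x$ is an extreme point of it, so a supporting hyperplane exists. Every normalized star subgradient of $f(x,\cdot)$ at $x$ belongs to $N(x)$.

We consider three oracles, in increasing order of strength.

- The **normal oracle** receives $x\in K$ and returns an arbitrary element of $N(x)$.
- The **section oracle** receives $x\in K$ and returns the function $f(x,\cdot)$.
- The **segment oracle** receives a segment in $K$, possibly a single point, and returns $f(x,\cdot)$ for every $x$ in it.

Methods may be adaptive and randomized, with measurable rules, and computation between calls is free. One section thus provides all its values, all its subgradients of any kind, and all its global proximal points.

### 3.1 A logarithmic inequality

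**Proposition 3.1.** *Let $h:K\to\mathbb R$ be strongly quasiconvex with modulus $\gamma$. Given $y_1,\dots,y_N\in K$ and positive weights $\lambda_i$ with sum one, set*
$$m:=\sum_i\lambda_iy_i,\qquad V:=\sum_i\lambda_i\|y_i-m\|^2,\qquad b:=\max_ih(y_i).$$
*Then, for all $w\in K$ and $t\in\,]0,1[$,*
$$h((1-t)m+tw)\le\max\Big\{b,\ h(w)-\frac{\gamma V}2\log\frac1t\Big\}. \tag{3.1}$$

*Proof.* We first show that, for $z\in K$ and $s\in\,]0,1[$,
$$h((1-s)z+sm)\le\max\{b,\ h(z)-\gamma sV/2\}. \tag{3.2}$$
Start with mass $1-s$ at $z_0:=z$, and add the masses $s\lambda_i$ at $y_i$ one at a time. Let $M_i\le1$ be the total mass and $z_i$ the barycenter after step $i$. Then $z_i=(1-\theta_i)z_{i-1}+\theta_iy_i$ with $\theta_i=s\lambda_i/M_i$, and $z_N=(1-s)z+sm$. Put $d_i:=\theta_i(1-\theta_i)\|z_{i-1}-y_i\|^2$. By (2.1) and induction,
$$h(z_N)\le\max\Big\{b,\ h(z)-\frac\gamma2\sum_id_i\Big\}.$$
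Step $i$ increases the weighted sum of squared distances to the barycenter by exactly $M_id_i$. Hence
$$\sum_id_i\ge\sum_iM_id_i=(1-s)\|z-z_N\|^2+s\sum_i\lambda_i\|y_i-z_N\|^2\ge sV,$$
which proves (3.2).

Now apply (3.2) $p$ times, starting from $w$, with $s=1-t^{1/p}$. This gives (3.1) with $p(1-t^{1/p})$ in place of $\log(1/t)$. Let $p\to\infty$. □

It follows that a cut made away from $x^*$ preserves a small homothetic copy of $K$.

**Corollary 3.1.** *Let $f\in\mathcal P(\Delta)$, $x,w\in K$, $\xi\in N(x)$ and $t\in\,]0,1[$. If $8f(x,w)\le\gamma\|x-x^*\|^2\log(1/t)$, then*
$$\langle\xi,(1-t)x^*+tw-x\rangle\le0. \tag{3.3}$$

*Proof.* Apply (3.1) to $f(x,\cdot)$ and the points $x,x^*$ with equal weights. Here $b=0$ and $V=\|x-x^*\|^2/4$, so $\frac{1-t}2(x+x^*)+tw\in S(x)$. Therefore
$$\tfrac{1-t}2\langle\xi,x^*-x\rangle+t\langle\xi,w-x\rangle\le0.$$
Add the inequality $\frac{1-t}2\langle\xi,x^*-x\rangle\le0$. □

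### 3.2 Two algorithms

Both algorithms use the normal oracle, and neither needs to know $\gamma$ or $\Delta$.

> **Algorithm 1** (normalized subgradient projection)
>
> **Step 0.** Choose $x^1\in K$ and set $k=1$.
>
> **Step 1.** Obtain $\xi^k\in N(x^k)$ and set $x^{k+1}=P_K\big(x^k-\frac D{\sqrt k}\xi^k\big)$.
>
> **Step 2.** Increase $k$ by one and return to Step 1.

**Proposition 3.2.** *Let $k\ge2$, $\hat x\in K$ and $I_k:=\{j\in\mathbb N:k/2\le j<k\}$. If $j\in I_k$ satisfies*
$$\langle\xi^j,x^j-\hat x\rangle\ge4D/\sqrt k, \tag{3.4}$$
*then $\|x^{j+1}-\hat x\|^2\le\|x^j-\hat x\|^2-4D^2/k$. Consequently, (3.4) fails for some $j\in I_k$.*

*Proof.* Put $\alpha:=D/\sqrt j$ and $\mu:=4D/\sqrt k$, so that $D/\sqrt k\le\alpha\le\mu$. Since $P_K$ is nonexpansive, the squared distance decreases by at least $2\alpha\mu-\alpha^2\ge\alpha\mu\ge4D^2/k$. As $|I_k|\ge k/3$, such a decrease at every $j\in I_k$ would total more than $D^2$. □

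**Theorem 3.1.** *Let $f\in\mathcal P(\Delta)$ and $B(z,r)\subseteq K$. If $t_k:=4D/(r\sqrt k)<1$, then Algorithm 1 satisfies*
$$\|x^k-x^*\|\le\sqrt{\frac{8\Delta}{\gamma\log(1/t_k)}}+3Dt_k. \tag{3.5}$$
*Moreover, $\|x^k-x^*\|^2\log k\to0$.*

*Proof.* Denote the square root by $\varepsilon$, and put $\hat x:=(1-t_k)x^*+t_kz$. If $\|x^j-x^*\|\ge\varepsilon$, then (3.3) with $w=z+r\xi^j$ gives (3.4).

By Proposition 3.2, there is a last index $j\in I_k$ with $\|x^j-x^*\|<\varepsilon$, and
$$\|x^k-\hat x\|\le\|x^{j+1}-\hat x\|\le\|x^j-\hat x\|+D/\sqrt j\le\varepsilon+t_kD+t_kr.$$
Since $\|\hat x-x^*\|\le t_kD$ and $r\le D$, we obtain (3.5). In particular, $x^k\to x^*$.

The argument used the bound $f(x^j,w)\le\Delta$ only for $j\ge k/2$ and $w\in B(z,r)$. Given $\eta>0$, choose a neighborhood $U$ of $x^*$ with $f\le\eta$ on $(U\cap K)^2$, and a ball inside $U\cap K$. For large $k$, estimate (3.5) holds with this ball and with $\eta$ in place of $\Delta$. Thus $\limsup_k\|x^k-x^*\|^2\log k\le16\eta/\gamma$, and $\eta$ is arbitrary. □

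> **Algorithm 2** (center of gravity with an output rule, $n<\infty$)
>
> **Step 0.** Set $L_0=K$ and $k=1$.
>
> **Step 1.** Let $x^k$ be the centroid of $L_{k-1}$. Obtain $\xi^k\in N(x^k)$ and set $L_k=\{y\in L_{k-1}:\langle\xi^k,y-x^k\rangle\le0\}$.
>
> **Step 2.** For $i\le k$, compute $a_i=\max_{y\in L_k}\langle\xi^i,x^i-y\rangle$ and $b_i=\max_{w\in K}\langle\xi^i,w-x^i\rangle$. Put $t_k=\min_i a_i/(a_i+b_i)$, and output $\bar x^k=x^i$ for a minimizing index $i$.
>
> **Step 3.** Increase $k$ by one and return to Step 1.

Each $L_k$ is a convex body containing $x^*$, and each $x^i$ is interior to $K$. Hence $a_i,b_i>0$ and $0<t_k<1$.

**Theorem 3.2.** *Let $n<\infty$ and $f\in\mathcal P(\Delta)$. Algorithm 2 satisfies*
$$\|\bar x^k-x^*\|^2\le\frac{8\Delta}{\gamma\log(1/t_k)},\qquad\log\frac1{t_k}\ge0.45\,\frac kn-\log k. \tag{3.6}$$
*Moreover, $k\|\bar x^k-x^*\|^2\to0$.*

*Proof.* Let $\bar x^k=x^i$, and suppose $d:=\|x^i-x^*\|>0$. With $t=\exp(-8\Delta/(\gamma d^2))$, inequality (3.3) holds for every $w\in K$. Since $x^*\in L_k$, it gives $tb_i\le(1-t)a_i$, that is, $t\le t_k$. This is the first estimate.

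Let $y_i\in L_k$ attain $a_i$, and let $\bar y$ be the average of $y_1,\dots,y_k$. Then $\langle\xi^i,x^i-\bar y\rangle\ge a_i/k$ for every $i$. For $s:=t_k/k$ and $w\in K$,
$$\langle\xi^i,(1-s)\bar y+sw-x^i\rangle\le\frac{-(1-t_k)a_i+t_kb_i}k\le0.$$
Thus $(1-s)\bar y+sK\subseteq L_k$. Lemma 2.3 yields $s^n\le(1-1/e)^k\le e^{-0.45k}$, which is the second estimate. In particular, $\bar x^k\to x^*$.

Given $\eta>0$, choose $\lambda\in\,]0,1[$ such that $f(x,w)\le\eta$ for $x$ near $x^*$ and $w\in(1-\lambda)x^*+\lambda K$. For large $k$, the first paragraph applied to these $w$ gives $\lambda\exp(-8\eta/(\gamma d^2))\le t_k$. Hence $\limsup_kk\|\bar x^k-x^*\|^2\le18n\eta/\gamma$. □

The section oracle permits a sharper output rule for Algorithm 1. From now on,
$$K=B(0,R),\qquad\Omega:=2\Delta/\gamma-R^2.$$
By Lemma 2.1 applied to $f(0,\cdot)$, the class $\mathcal P(\Delta)$ is empty if $\Omega<0$.

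**Proposition 3.3.** *Let $s\in\,]0,1[$ and $s\sqrt k>8$. For $f\in\mathcal P(\Delta)$, $k$ calls to the section oracle determine a point $m$ with*
$$\|m-x^*\|^2\le\frac{1+s}{1-s}\cdot\frac{\Omega+s^2R^2}{\log(s\sqrt k/8)}. \tag{3.7}$$

*Proof.* Run Algorithm 1, choosing each $\xi^j$ from the section received. The set $Z:=\bigcap_{j\le k}S(x^j)$ is then known and contains $x^*$. Let $V^*$ be the supremum of the variances of finitely supported probability measures on $Z$.

By Lemma 2.1, $f(x^j,w)\le\frac\gamma2(\Omega+s^2R^2)$ for $w\in B(0,sR)$. Put $t:=8/(s\sqrt k)$. Suppose a measure on $Z$ had barycenter $m$ and variance $V$ with $V\log(1/t)\ge\Omega+s^2R^2$. By (3.1), $Z$ would contain the ball with center $\hat x=(1-t)m$ and radius $tsR=4D/\sqrt k$. Then (3.4) would hold for all $j\le k$, contrary to Proposition 3.2. Therefore
$$V^*\le(\Omega+s^2R^2)/\log(1/t).$$

Choose a measure with variance $V\ge(1-s^2)V^*$, and output its barycenter $m$. Mixing this measure with mass $s$ at $x^*$ gives
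$$(1-s)V+s(1-s)\|m-x^*\|^2\le V^*.$$
Hence $\|m-x^*\|^2\le\frac{1+s}{1-s}V^*$. □

## 4 Lower Bounds and Optimal Rates

### 4.1 Fractional programming

In [11, 14], the strong quasiconvexity of a ratio comes from its numerator. If it comes from the denominator instead, and we take logarithms, the modulus does not depend on the numerator at all.

**Proposition 4.1.** *On a convex set, let $p$ be positive and convex, and let $g$ be strongly concave with modulus $\mu$, with $0<g\le M$. Then $\log(p/g)$ is strongly quasiconvex with modulus $\mu/M$.*

*Proof.* Let $z=\lambda x+(1-\lambda)y$ and $b=\max\{p(x)/g(x),p(y)/g(y)\}$. Then
$$p(z)\le b\big(\lambda g(x)+(1-\lambda)g(y)\big)\le b\,g(z)\Big(1-\lambda(1-\lambda)\frac{\mu}{2M}\|x-y\|^2\Big).$$
Take logarithms and use $\log(1-s)\le-s$. □

**Remark 4.1.** The strong subdifferential $\partial^K_{\beta,\gamma}h(x)$ of [12] consists of the vectors $\xi$ such that
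$$\max\{h(y),h(x)\}\ge h(x)+\frac\lambda\beta\langle\xi,y-x\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|y-x\|^2$$
for all $y\in K$ and $\lambda\in[0,1]$. Contrary to the statement of [14, Lemma 2.4], it can be empty.

On the unit disc, take $h(y)=\log\frac{s+|y_2|}{4-\|y\|^2}$ with $0<s\le1$. By Proposition 4.1, $h$ has modulus $\gamma=1/2$. Let $x=(0,s/3)$. Since $h(\pm1,0)\le h(x)$, letting $\lambda\downarrow0$ at these two points and averaging gives $\xi_2\ge3\beta/(4s)$. Taking $y=(0,1)$ and $\lambda=1$ then gives
$$\log(1+1/s)\ge\frac1{2s}-\frac1{2\beta}.$$
For any fixed $\beta>0$, this fails when $s$ is small. Thus even the existence of the strong subgradients used in [14] is an assumption beyond (A0)–(A4).

The next construction supplies the sections of our hard problems. Fix $\delta\in\,]0,1/4]$. Let $c\in H$, $\rho>0$ and $W\ge2\rho$, and define
$$q(y):=\rho-\frac{\|y-c\|^2}\rho,\qquad B^+:=\{q\ge-\delta\rho/2\}=B\big(c,\rho\sqrt{1+\delta/2}\big),$$
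$$\kappa:=(1+\delta)\rho^2,\qquad A:=\log\Big(2+\frac{2W}{\delta\rho}\Big).$$
For a continuous convex function $u:H\to[0,\infty[$ with $u\le W$ on $B^+$, set
$$h(y):=\begin{cases}\kappa\log\dfrac{\delta\rho+\max\{u(y),\,-2Wq(y)/(\delta\rho)\}}{\delta\rho+q(y)},&y\in B^+,\\[3mm]\kappa A+\|y-c\|^2-(1+\delta/2)\rho^2,&y\notin B^+.\end{cases} \tag{4.1}$$

**Proposition 4.2.** *The function (4.1) has the following properties.*

(a) *It is continuous and strongly quasiconvex on $H$ with modulus $2$.*

(b) *It has the same sign as $u-q$. Where $q\ge0$, it equals $\kappa\log\frac{\delta\rho+u}{\delta\rho+q}$.*

(c) *$\big|h(y)-\|y-c\|^2\big|\le\kappa A$ for all $y\in H$.*

*Proof.* (a) Both formulas equal $\kappa A$ on the boundary of $B^+$, so $h$ is continuous. Proposition 4.1, with $\mu=2/\rho$ and $M=(1+\delta)\rho$, gives modulus $2$ on $B^+$.

Let $\tilde h$ be the quadratic in the second line of (4.1), considered on all of $H$. By Lemma 2.1, $h\le\tilde h$ everywhere. If $y\notin B^+$ and $\|y-c\|\ge\|x-c\|$, then
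$$h(\lambda x+(1-\lambda)y)\le\tilde h(\lambda x+(1-\lambda)y)\le h(y)-\lambda(1-\lambda)\|x-y\|^2.$$
This covers all remaining pairs.

(b) Where $q\ge0$, the maximum in (4.1) equals $u$. Where $q<0$, both $h$ and $u-q$ are positive.

(c) We have $A\ge\log(4/\delta)\ge1+\log\frac{1+\delta}\delta$. On $B^+$, the claim follows from $-\kappa\log\frac{1+\delta}\delta\le h\le\kappa A$ and $\|y-c\|^2\le\kappa$. Outside $B^+$ it is immediate. □

### 4.2 A family of monotone problems

Fix $\delta\in\,]0,1/4]$ and integers $0=J_0<J_1<\cdots$ such that
$$\delta^{2\ell}\varphi_n(J_{\ell+1})\to0\quad\text{as }\ell\to\infty. \tag{4.2}$$
With $C_\delta:=\log(38/\delta^4)$, put
$$\Lambda_\ell:=(1+4\delta)^4\delta^{2\ell}\Big(\frac12\log J_{\ell+1}+\frac{3J_{\ell+1}}n+C_\delta(\ell+1)\Big),\qquad\Lambda:=\sup_{\ell\ge0}\Lambda_\ell. \tag{4.3}$$
Then $\Lambda_\ell\to0$ and $\Lambda<\infty$.

A problem is specified by two sequences of signs $(\sigma_j)_{j\ge1}$ and $(\tau_\ell)_{\ell\ge1}$. The signs $\sigma_j$ locate a thin convex set, and the signs $\tau_\ell$ locate the solution along it. The construction hides $\tau_\ell$ behind the first $J_\ell$ signs $\sigma_j$. By the *data up to $j$* we mean $\sigma_1,\dots,\sigma_j$ together with those $\tau_\ell$ for which $J_\ell\le j$.

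**Tests.** Let $e_0,e_1,\dots$ be the standard basis. For finite $n$, let $\iota(j)\in\{1,\dots,n-1\}$ be congruent to $j$ modulo $n-1$. For $n=\infty$, let $\iota(j)=j$. Define
$$a_j:=\delta^{\ell+2}\,j^{-(1+\delta)/2}\,3^{-(j-1)/(n-1)}\quad(J_\ell<j\le J_{\ell+1}),\qquad z_j:=\sum_{i=1}^j\sigma_ia_ie_{\iota(i)}.$$
The $a_j$ decrease, and successive terms in the same coordinate decrease by a factor of at least $3$. Since $\sum_jj^{-1-\delta}\le1+1/\delta$, we obtain
$$\|z_j-z_{J_\ell}\|\le\tfrac32\delta^{\ell+2}\sqrt{1+1/\delta}\le\delta^{\ell+1}\qquad(J_\ell\le j\le J_{\ell+1}). \tag{4.4}$$
In particular, $\|z_j\|\le1$ and $z_j$ converges to some $z_\infty$.

We say that $y$ *fails test $j$* if $\sigma_j\langle y-z_{j-1},e_{\iota(j)}\rangle\le0$. Set $u_0:=0$, $W_0:=18$ and, for $j\ge1$,
$$u_j(y):=\max\Big\{u_{j-1}(y),\ 2-\frac{4\sigma_j}{a_j}\langle y-z_{j-1},e_{\iota(j)}\rangle\Big\},\qquad W_j:=\frac{18}{a_j}.$$
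Then $u_j$ is convex, $0\le u_j\le W_j$ on $B(0,3)$, and $u_j(y)\ge2$ whenever $y$ fails test $j$.

**Nested balls.** For $J_\ell\le j<J_{\ell+1}$, put
$$c_j:=z_{J_\ell}+\sum_{i=1}^\ell\tau_i\delta^{i-1}e_0,\qquad\rho_j:=\delta^\ell\Big(1+3\delta+\frac\delta{j+1}\Big).$$
On each such range the center is fixed and the radius decreases strictly. At $j=J_{\ell+1}$, estimate (4.4) gives
$$\|c_j-c_{j-1}\|\le(1+\delta)\delta^\ell<\rho_{j-1}-\rho_j.$$
Hence there are numbers $b_0<b_1<\cdots$, independent of the signs, with $\rho_{j-1}-\rho_j-\|c_j-c_{j-1}\|\ge b_j-b_{j-1}$.

Extend $u_j,W_j,c_j,\rho_j,b_j$ to real indices $\theta\ge0$ by linear interpolation. For $\theta<\theta'$,
$$\rho_\theta-\rho_{\theta'}-\|c_\theta-c_{\theta'}\|\ge b_{\theta'}-b_\theta>0. \tag{4.5}$$
The balls $B(c_\theta,\rho_\theta)\subseteq B(0,2)$ are therefore strictly nested, and they shrink to
$$c_\infty=z_\infty+\sum_{i\ge1}\tau_i\delta^{i-1}e_0.$$
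Since $\sigma_j\langle c_\infty-z_{j-1},e_{\iota(j)}\rangle\ge a_j/2$ for every $j$, we have $u_\theta(c_\infty)=0$.

**Sections.** Let $q_\theta,\kappa_\theta,A_\theta,h_\theta$ be the objects of (4.1) built from $c_\theta,\rho_\theta,W_\theta,u_\theta$. The required hypotheses hold because each enlarged ball $B^+$ lies in $B(0,3)$. Put $h_\infty(y):=\|y-c_\infty\|^2$.

If $\theta\in[j-1,j]$ and $J_\ell<j\le J_{\ell+1}$, then $\delta^{\ell+1}\le\rho_\theta\le(1+4\delta)\delta^\ell$ and $A_\theta\le\log(38/(a_j\delta^{\ell+2}))$. Substituting the value of $a_j$ gives $\kappa_\theta A_\theta\le\Lambda_\ell$. Hence
$$\big|h_\theta(y)-\|y-c_\theta\|^2\big|\le\Lambda_\ell\qquad(J_\ell\le\theta\le J_{\ell+1}). \tag{4.6}$$

Formula (4.1) expresses $h_\theta(y)$ as a fixed continuous function of the four numbers
$$\rho_\theta,\quad W_\theta,\quad\min\{u_\theta(y),W_\theta\},\quad\|y-c_\theta\|.$$
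For bounded $\theta$ and $y$, these numbers stay in a compact subset of the domain of that function and are Lipschitz in $\theta$, uniformly in the signs. Consequently:

(U) On bounded intervals, $\theta\mapsto h_\theta(y)$ has a modulus of continuity that is uniform over all signs and all $y$ in a bounded set.

The same representation, together with (4.6), shows that $(\theta,y)\mapsto h_\theta(y)$ is continuous on $[0,\infty]\times H$.

**Proposition 4.3.** *Suppose $r>0$ satisfies*
$$2r\le R,\qquad r^2\Lambda+4Rr+4r^2\le\Omega. \tag{4.7}$$
*For every choice of signs there is a continuous $f:H\times H\to\mathbb R$ with the following properties.*

(a) *On $K$, it is monotone, belongs to $\mathcal P(\Delta)$, and has solution $x^*=rc_\infty$.*

(b) *If $x/r$ fails one of the tests $1,\dots,j$, then $f(x,\cdot)$ is determined by $x$ and the data up to $j$.*

*Proof.* **Step 1: a pseudomonotone bifunction.** Let $G_\theta:=u_\theta-q_\theta$. For $\theta<\theta'$, the triangle and Cauchy–Schwarz inequalities give
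$$\frac{\|y-c_\theta\|^2}{\rho_\theta}\le\frac{\|y-c_{\theta'}\|^2}{\rho_{\theta'}}+\frac{\|c_\theta-c_{\theta'}\|^2}{\rho_\theta-\rho_{\theta'}}.$$
The last term is at most $\|c_\theta-c_{\theta'}\|$. Since $u_\theta\le u_{\theta'}$, relation (4.5) yields
$$G_{\theta'}(y)-G_\theta(y)\ge b_{\theta'}-b_\theta>0. \tag{4.8}$$

Define $\theta(x):=\min\{\theta\ge0:G_\theta(x)\ge0\}$, with value $\infty$ if the set is empty. This happens exactly when $x=c_\infty$. The map $\theta:H\to[0,\infty]$ is continuous, because $\{\theta(\cdot)>s\}=\{G_s<0\}$ for $s\ge0$ and $\{\theta(\cdot)<s\}=\{G_s>0\}$ for $s>0$. Set
$$F(x,y):=h_{\theta(x)}(y)-h_{\theta(x)}(x).$$
Then $F$ is continuous, vanishes on the diagonal, and has strongly quasiconvex sections with modulus $2$. Also $F(c_\infty,y)=\|y-c_\infty\|^2\ge0$.

By Proposition 4.2(b), $h_{\theta(x)}(x)\ge0$. On $K':=B(0,R/r)$, estimate (4.6) therefore gives
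$$F(x,y)\le h_{\theta(x)}(y)\le\Lambda+(R/r+2)^2. \tag{4.9}$$
If $\theta(x)=\theta(y)$, then $F(x,y)=-F(y,x)$. If $\theta(x)<\theta(y)$, then $G_{\theta(x)}(y)<0$, so $F(x,y)<0$. These two facts show that $F$ is pseudomonotone.

**Step 2: pseudomonotonicity is uniform.** For $t>0$, let
$$\omega(t):=\sup\{F(x,y):\ x,y\in K',\ F(y,x)\ge-t\},$$
where the supremum also runs over all choices of signs. The function $\omega$ is nonnegative, nondecreasing and bounded. We claim that $\omega(t)\to0$ as $t\downarrow0$.

Take choices of signs and points $x_i,y_i\in K'$ with $F(y_i,x_i)\ge-t_i$ and $t_i\to0$. We must show that $\limsup_iF(x_i,y_i)\le0$. By Step 1, and after passing to a subsequence, we may assume
$$\theta_i:=\theta(y_i)<\theta_i':=\theta(x_i),\qquad\theta_i\to\bar\theta\in[0,\infty].$$

Suppose $\bar\theta=\infty$. For large $i$, both $y_i$ and $c_{\theta_i'}$ lie in $B(c_{\theta_i},\rho_{\theta_i})$, whose radius tends to zero. By (4.6), $F(x_i,y_i)\le h_{\theta_i'}(y_i)\to0$.

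Suppose $\bar\theta<\infty$. We have $-t_i\le h_{\theta_i}(x_i)<0$, so Proposition 4.2(b) gives
$$-G_{\theta_i}(x_i)\le(1+\delta)\rho_{\theta_i}\big(1-e^{-t_i/\kappa_{\theta_i}}\big)\le t_i/\rho_{\theta_i}\to0.$$
Since $G_\theta(x_i)<0$ for $\theta<\theta_i'$, relation (4.8) forces $\theta_i'\to\bar\theta$. By (U),
$$F(x_i,y_i)\le-F(y_i,x_i)+2\sup_{K'}|h_{\theta_i'}-h_{\theta_i}|\le t_i+o(1).$$
This proves the claim.

**Step 3: a monotone bifunction.** Define
$$\psi(s):=s\quad(s\ge0),\qquad\psi(-t):=-t-\frac1t\int_t^{2t}\omega(v)\,dv\quad(t>0).$$
The function $\psi$ is continuous, preserves signs, and does not depend on $\sigma$ or $\tau$. Moreover, $\psi(s)-s$ is nondecreasing. Thus $\psi(s-d)\le\psi(s)-d$ for $d\ge0$, and composition with $\psi$ preserves (2.1). Set
$$f(x,y):=\frac{\gamma r^2}2\,\psi\big(F(x/r,y/r)\big).$$
Then (A0), (A1) and (A3) hold, and $rc_\infty\in K$ is a solution. Assumption (A4) follows from (4.7), (4.9) and $\psi(s)\le s$.

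If $x,y\in K'$ and $F(x,y)>0$, then $t:=-F(y,x)>0$ and
$$\psi(F(x,y))+\psi(F(y,x))\le\omega(t)-t-\omega(t)<0.$$
If both values of $F$ are nonpositive, the sum is nonpositive as well. Hence $f$ is monotone on $K$, which proves (a).

Finally, if $x/r$ fails one of the first $j$ tests, then $u_j(x/r)\ge2\ge q_j(x/r)$, so $\theta(x/r)\le j$. The functions $G_\theta$ and $h_\theta$ with $\theta\le j$ depend only on the data up to $j$. This proves (b). □

### 4.3 Optimal rates

**In the results of this subsection, the segment oracle is allowed only if $n\ge3$.** Remark 4.2 shows that this restriction is necessary.

Choose all signs independently and uniformly at random. Let $Y$ have the law of $\sum_{i\ge0}\tau_{i+1}\delta^i$. This law has variance at least one, and it has no atoms because $\delta<1/2$.

**Proposition 4.4.** *Let a method make $k$ calls on the random problem of Proposition 4.3 and output $\bar x$. For every $\ell\ge0$ and $\varepsilon>0$,*
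$$\mathbb E\|\bar x-x^*\|^2\ge r^2\Big(1-\frac{8k}{J_1}\Big), \tag{4.10}$$
$$\mathbb P(\|\bar x-x^*\|\le\varepsilon)\le\frac{8k}{J_{\ell+1}}+\sup_{a\in\mathbb R}\mathbb P\Big(|Y-a|\le\frac\varepsilon{r\delta^\ell}\Big). \tag{4.11}$$

*Proof.* A normal can be selected using the section alone, so it suffices to treat the two stronger oracles. Let $\mathcal F_j$ be generated by the method's random seed and the data up to $j$.

Let $Q_i$ be the $i$-th query, divided by $r$. Put $T_0=0$. Let $T_i$ be the least $j$ such that every point of $Q_1\cup\dots\cup Q_i$ fails one of the tests $1,\dots,j$. By Proposition 4.3(b) and induction, $\{T_i\le j\}\in\mathcal F_j$. On this event the first $i$ answers, and hence the next query or the output, are $\mathcal F_j$-measurable.

We claim that, on $\{T_{i-1}\le j\}$,
$$\mathbb P(T_i\le j+2\mid\mathcal F_j)\ge1/4. \tag{4.12}$$
A single point fails test $j+1$ with conditional probability at least $1/2$.

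Now let $Q_i$ be a segment and $n\ge3$. Then $\iota(j+1)\ne\iota(j+2)$. A point $y$ therefore passes both tests $j+1$ and $j+2$ only if
$$\langle y-z_j,e_{\iota(j+1)}\rangle\quad\text{and}\quad\langle y-z_j,e_{\iota(j+2)}\rangle$$
have the strict signs $\sigma_{j+1}$ and $\sigma_{j+2}$. Each of these affine functions changes sign at most once along the segment, so at most three of the four sign pairs occur on it. With conditional probability at least $1/4$, the pair $(\sigma_{j+1},\sigma_{j+2})$ is a missing one. This proves (4.12).

It follows that $\mathbb P(T_i>T_{i-1}+2s)\le(3/4)^s$ for all integers $s\ge0$. Hence $\mathbb ET_k\le8k$, and $\mathbb P(T_k\ge J_{\ell+1})\le8k/J_{\ell+1}$.

On $\{T_k<J_{\ell+1}\}$, the output is $\mathcal F_{J_{\ell+1}-1}$-measurable. Conditionally on this $\sigma$-field, $\langle x^*,e_0\rangle$ is distributed as a constant plus $r\delta^\ell Y$. This gives (4.11). Taking $\ell=0$ and using $\operatorname{Var}Y\ge1$ gives (4.10). □

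For a given oracle, define the optimal worst-case error
$$E_k:=\inf_{\text{methods with }k\text{ calls}}\ \sup_{f\in\mathcal P(\Delta)}\mathbb E\|\bar x-x^*\|^2.$$
The method may know $R,\gamma,\Delta$ and $k$. For the normal oracle, the supremum also runs over the admissible answers.

**Theorem 4.1.** *Let $K=B(0,R)$ and $2\le n\le\infty$, with $n\ge3$ for the segment oracle.*

(a) *There are absolute constants $c,C>0$ such that, for all three oracles, all $\Delta\ge\gamma R^2$ and all $k\ge2$,*
$$c\min\Big\{R^2,\frac\Delta{\gamma\varphi_n(k)}\Big\}\le E_k\le C\min\Big\{R^2,\frac\Delta{\gamma\varphi_n(k)}\Big\}.$$

(b) *Fix $\Delta>\gamma R^2/2$. For the section and segment oracles,*
$$\lim_{k\to\infty}E_k\log k=\frac{4\Delta}\gamma-2R^2,$$
*uniformly over dimensions $n\ge k$, including $n=\infty$.*

*Both statements remain true if the class is restricted to monotone bifunctions.*

*Proof.* **Upper bounds.** The output $0$ has squared error at most $R^2$. If $k/n\ge5\log k$, then (3.6) gives squared error at most $32n\Delta/(\gamma k)$, while $\varphi_n(k)\le1.2\,k/n$.

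Otherwise $\varphi_n(k)\le6\log k$. For $k\ge2^{12}$, estimate (3.5) with $D=2R$ and $r=R$ gives error at most
$$\sqrt{32\Delta/(\gamma\log k)}+48R/\sqrt k.$$
This suffices because $R^2\le\Delta/\gamma$. For $k<2^{12}$, the quantity $\varphi_n(k)$ is bounded and the output $0$ suffices. This proves the upper bound in (a).

For (b), let $k\to\infty$ and then $s\downarrow0$ in (3.7). We obtain $\limsup_kE_k\log k\le2\Omega$, uniformly in $n$.

**Lower bounds.** Take $J_1=\lceil8k/\delta\rceil$ and $J_\ell=\ell J_1$. Then (4.2) holds. Since $\delta^{2\ell}(\ell+1)\le1$, formula (4.3) gives
$$\Lambda\le\bar\Lambda:=(1+4\delta)^4\Big(\frac12\log J_1+\frac{3J_1}n+C_\delta+1\Big).$$
By (4.10), $E_k\ge(1-\delta)r^2$ for every $r$ satisfying (4.7), and the problems used are monotone.

For (a), take $\delta=1/4$. Then $\bar\Lambda$ is at most an absolute constant times $\varphi_n(k)$. Since $\Omega\ge\Delta/\gamma\ge R^2$, the choice
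$$r=\min\Big\{R/10,\ \sqrt{\Omega/(2\bar\Lambda)}\Big\}$$
satisfies (4.7) and gives the result.

For (b), fix $\delta$. Uniformly in $n\ge k$, we have $\bar\Lambda=\frac12(1+4\delta)^4\log k+O(1)$. The choice $r^2=(1-\delta)\Omega/\bar\Lambda$ tends to zero, so it satisfies (4.7) for large $k$. Thus
$$\liminf_kE_k\log k\ge2\Omega\,\frac{(1-\delta)^2}{(1+4\delta)^4}.$$
Let $\delta\downarrow0$ and recall that $2\Omega=4\Delta/\gamma-2R^2$. □

The hard problems in Theorem 4.1 depend on $k$, so that theorem does not exclude a faster asymptotic rate on each fixed problem. The next result settles this point. We write $\bar x^k$ for a method's output after $k$ calls.

**Theorem 4.2.** *Let $K=B(0,R)$, $\Delta>\gamma R^2/2$ and $2\le n\le\infty$, with $n\ge3$ for the segment oracle.*

(a) *A deterministic method using the normal oracle satisfies $\varphi_n(k)\|\bar x^k-x^*\|^2\to0$ for every $f\in\mathcal P(\Delta)$.*

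(b) *Let $\varepsilon_k>0$ satisfy $\varphi_n(k)\varepsilon_k^2\to0$. There is a probability distribution on the monotone problems of $\mathcal P(\Delta)$ such that, for every method using any of the three oracles,*
$$\|\bar x^k-x^*\|/\varepsilon_k\to\infty\quad\text{in probability}.$$

*Proof.* Part (a) follows from Theorem 3.1 if $n=\infty$, and from Theorem 3.2 otherwise.

For (b), take $\delta=1/4$ and write $\varphi=\varphi_n$. Put
$$\eta_k:=\sup_{i\ge k}\varphi(i)\varepsilon_i^2\downarrow0,\qquad s_k:=\frac{\eta_k^{1/4}}{\sqrt{\varphi(k)}},\qquad M_k:=\lceil k\eta_k^{-1/4}\rceil.$$
Choose $k_0\ge3$ with $\eta_{k_0}\le1$. For $k\ge k_0$, let $\ell(k)\ge0$ be the largest integer with $4^{-\ell(k)}\ge s_k$. Then $\ell(k)\to\infty$ and $4^{-\ell(k)}<4s_k$. Since $\varphi(\lambda k)\le\lambda\varphi(k)$ for $\lambda\ge1$ and $k\ge3$,
$$16^{-\ell(k)}\varphi(M_k)\le32\,\eta_k^{1/4}\to0. \tag{4.13}$$

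Define
$$J_{\ell+1}:=\ell+1+\max\{M_k:\ k\ge k_0,\ \ell(k)\le\ell\},$$
where the maximum of the empty set is zero. This sequence is strictly increasing. For large $\ell$, the maximum is attained at the largest admissible $k$, which tends to infinity with $\ell$. Since $\varphi$ is $2$-Lipschitz on $[1,\infty[$, relation (4.13) implies (4.2).

As $\Omega>0$, we can fix $r>0$ satisfying (4.7). Use the corresponding random problem. We have $J_{\ell(k)+1}\ge M_k$ and $4^{\ell(k)}\varepsilon_k\le\eta_k^{1/4}$. For any $L>0$, inequality (4.11) gives
$$\mathbb P(\|\bar x^k-x^*\|\le L\varepsilon_k)\le8\eta_k^{1/4}+\sup_a\mathbb P\big(|Y-a|\le L\eta_k^{1/4}/r\big).$$
The right-hand side tends to zero because $Y$ has no atoms. □

**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, let $(\varepsilon_k)$ be any positive sequence. A method with $\|\bar x^k-x^*\|=O(\varepsilon_k)$ almost surely on every $f\in\mathcal P(\Delta)$ exists if and only if*
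$$\liminf_{k\to\infty}\ \Big(\log k+\frac kn\Big)\varepsilon_k^2>0.$$
*The same holds for the monotone subclass. In particular, no method converges linearly on every problem in the class. In $\ell^2$, no method achieves a polynomial rate on every problem, even with a problem-dependent exponent.*

*Proof.* Sufficiency is Theorem 4.2(a).

If the lower limit is zero, decrease $\varepsilon_k$ outside a suitable subsequence so that $\varphi_n(k)\varepsilon_k^2\to0$. By Theorem 4.2(b), for any method the ratio $\|\bar x^k-x^*\|/\varepsilon_k$ tends to infinity almost surely along a subsequence. By Fubini's theorem, there is a fixed monotone problem on which this happens almost surely.

For the last two assertions, take $\varepsilon_k=1/k$ in finite dimension and $\varepsilon_k=1/\log(k+1)$ in $\ell^2$. □

**Remark 4.2.** In the plane, the segment oracle does give linear convergence. Query a chord $Q$ of $K$, and let $x_Q$ solve (EP) restricted to $Q$. The set $S(x_Q)$ cannot have points strictly on both sides of the chord. Otherwise (A3) would give a point $y\in Q$ with $f(x_Q,y)<0$. Since $x^*\in S(x_Q)$, one call identifies a closed side of the chord containing $x^*$. Bisecting the two coordinates alternately gives error at most $\sqrt2R\,2^{-\lfloor k/2\rfloor}$.

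## 5 Conclusions

For continuous, pseudomonotone, strongly quasiconvex equilibrium problems on a ball, with $f$ bounded above, the optimal squared error decays like $1/(\log k+k/n)$. Two classical methods attain this order using only normalized star subgradients. Monotonicity, randomization and exact proximal steps do not improve it, and neither do exact line searches in dimension at least three. A faster guarantee in these oracle models must therefore use an additional hypothesis, such as a Lipschitz-type condition or the existence of bounded strong subgradients.

Our lower bounds do not cover implicit methods that solve an entire regularized equilibrium problem in one step. For the normal oracle, we determine the optimal order but not the exact asymptotic constant.
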